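# A Short Proof That Read-Constant Polynomials of Constant Degree Modulo Composites Are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay, Gavaldà, Hansen and Thérien proved that Boolean functions computed by read-constant polynomials of constant degree over a fixed finite ring are learnable from membership queries in deterministic polynomial time. We give a short proof from first principles. The learner guesses constantly many terms and then fills in the other coefficients one at a time, always taking the first value that fits. For read-$k$ targets of degree $d$, it runs in time $n^{O(k^3d^3)}$ and returns a read-$k$ polynomial of degree at most $d$. A separate short argument removes the read restriction when the learner may return a circuit.

## 1 Introduction

A polynomial $P$ over a finite ring $\mathscr R$, together with an accepting set $A\subseteq\mathscr R$, computes the Boolean function that is $1$ exactly when $P(x)\in A$. Composite moduli give this model unexpected power: over $\mathbf Z_m$, degree $O(n^{1/r})$ suffices for OR, where $r$ is the number of distinct primes dividing $m$ [2]. Polynomials of constant degree correspond to programs over nilpotent groups [3, 8], and Gavaldà and Thérien [5] used programs over monoids to classify learning problems.

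We work in Angluin's model of exact learning [1]. The learner may ask for the value of an unknown function $f$ at inputs of its choice (*membership queries*), and must output a representation of $f$. A polynomial is *read-$k$* if no variable occurs in more than $k$ of its monomials. Our purpose is to reprove the following theorem of Chattopadhyay, Gavaldà, Hansen and Thérien [4]. We state it in a form that also guarantees a read-$k$ output.

**Theorem 1.** *Fix a finite commutative ring with unity $\mathscr R$ and integers $k,d\ge1$. Let $f:\{0,1\}^n\to\{0,1\}$ be computed by an unknown read-$k$ polynomial over $\mathscr R$ of degree at most $d$, with an unknown accepting set. Given $n$ and membership queries to $f$, a deterministic polynomial-time algorithm finds such a polynomial and an accepting set that together compute $f$.*

The proof in [4] starts from a Ramsey-theoretic theorem of Péladeau and Thérien [8]. From it the authors derive a consistency test and a *magic set*, a small set of variables on which the polynomial attains its whole range. They prove a closure property of the range and define equivalence relations on monomials by recursion on the degree. An induction then rewrites the target so that equivalent monomials far from the magic set have equal coefficients. This leaves polynomially many candidates to test.

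We take three ideas from [4]: magic sets, guessing the terms near a magic set, and the consistency test. The proof is simpler in two ways.

- **Greedy choice replaces the theory of equivalent monomials.** A coefficient that passes one local check can be wrong only by a period of the accepting set, and such errors never affect the function. The equivalence relations, the closure lemma and the rewriting of the target are no longer needed.
- **The pigeonhole principle replaces Ramsey theory.** All our candidates are read-$k$, and for such polynomials the required structure follows from a zero-sum argument. The proof of Theorem 1 therefore relies on no outside result.

Sections 2 and 3 contain the whole proof. Section 4 gives two extensions.

## 2 Preliminaries

### 2.1 Polynomials over finite rings

Let $q=|\mathscr R|$ and $n\ge2$. We identify a Boolean input with the set $X\subseteq[n]$ of its ones. Replacing powers $x_i^e$ by $x_i$ increases neither the degree nor the number of reads, so we take all polynomials to be multilinear. With $x_M=\prod_{i\in M}x_i$, we write

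$$P=\sum_{|M|\le d}c_Mx_M,\qquad\text{so that}\qquad P(X)=\sum_{M\subseteq X}c_M .$$

The *monomials of $P$* are the sets $M$ with $c_M\neq0$, and $\operatorname{range}(P)=\{P(X):X\subseteq[n]\}$. Two indices are *neighbours* if they are equal or lie in a common monomial of $P$.

### 2.2 Structural properties of read-constant polynomials

In this subsection $P$ is read-$k$ of degree at most $d$. Each index thus has at most $1+k(d-1)\le kd$ neighbours.

The first lemma is the read-$k$ case of the Péladeau–Thérien theorem. We reduce it to the classical pigeonhole argument for zero-sum subsequences (see [7] for that statement and an extension to polynomials over abelian $p$-groups).

**Lemma 2.** *Every value in $\operatorname{range}(P)$ is attained on an input of size less than $kdq$.*

*Proof.* Let $X$ be a smallest input with the given value, and suppose $|X|\ge kdq$. By repeatedly picking an index and discarding its neighbours, we find distinct $i_1,\dots,i_q\in X$, no two in a common monomial. Put $\delta_j=\sum_{M:\,i_j\in M\subseteq X}c_M$.

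Two of the $q+1$ sums $0,\ \delta_1,\ \delta_1+\delta_2,\ \dots,\ \delta_1+\dots+\delta_q$ are equal, so $\delta_\alpha+\dots+\delta_\beta=0$ for some $\alpha\le\beta$. Deleting $i_\alpha,\dots,i_\beta$ from $X$ subtracts exactly this sum from $P(X)$, since no monomial contains two of them. This gives a smaller input with the same value, a contradiction. ∎

**Corollary 3 (consistency test).** *Let $Q$ also be read-$k$ of degree at most $d$. If the functions computed by $(P,A)$ and $(Q,B)$ agree on all inputs of size less than $2kdq^2$, they are equal.*

*Proof.* The map $X\mapsto(P(X),Q(X))$ is a read-$2k$ polynomial of degree at most $d$ over $\mathscr R\times\mathscr R$. Its value at $X$ decides whether the two functions agree at $X$. By Lemma 2, each of its values is attained on an input of size less than $2kdq^2$. ∎

From now on let $s=(kdq)^2$.

**Corollary 4.** *There is a set $U\subseteq[n]$ with $|U|\le s$ such that, for every $M\subseteq[n]\setminus U$,*

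$$\{P(M\cup W):W\subseteq U\}=\operatorname{range}(P).$$

*Proof.* For each value of $P$ choose an input as in Lemma 2, and let $J$ be the union of these inputs. This is a magic set in the sense of [4], and $|J|\le kdq^2$. Let $U\supseteq J$ consist of all neighbours of indices in $J$, so $|U|\le s$.

If $M$ is disjoint from $U$ and $W\subseteq J$, then no monomial meets both $M$ and $W$. Hence

$$P(M\cup W)=P(W)+\bigl(P(M)-P(\emptyset)\bigr).$$

As $W$ runs through the subsets of $J$, the right side takes $|\operatorname{range}(P)|$ different values. The left side shows that they all lie in $\operatorname{range}(P)$, so they exhaust it. ∎

## 3 Learning with membership queries

### 3.1 Filling in the coefficients

Suppose the learner has guessed the set $U$, the terms of the target that meet $U$, and the accepting set. The following procedure supplies the other terms.

> **Extend$(U,Q,B)$.** For each $M\subseteq[n]\setminus U$ with $|M|\le d$, in order of nondecreasing size and starting with $\emptyset$:
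>
> 1. Say that $b\in\mathscr R$ *fits* if $(Q+bx_M,\,B)$ agrees with $f$ on $M\cup W$ for every $W\subseteq U$.
> 2. Try the elements of $\mathscr R$ in a fixed order, beginning with $0$. For the first $b$ that fits, replace $Q$ by $Q+bx_M$. If none fits, abort.
>
> Finally, return $Q$.

**Lemma 5.** *Let $(P,A)$ compute $f$, where $P$ is read-$k$ of degree at most $d$ and $A\subseteq\operatorname{range}(P)$. Let $U$ be as in Corollary 4, and let $P_U=\sum_{M\cap U\ne\emptyset}c_Mx_M$. Then* Extend$(U,P_U,A)$ *returns a polynomial $Q$ such that $(Q,A)$ computes $f$ and every monomial of $Q$ is a monomial of $P$.*

*Proof.* Let $H=\{h\in\mathscr R:A+h=A\}$ be the additive group of periods of $A$. Two elements that are congruent modulo $H$ are either both in $A$ or both outside it. We show, by induction along the run, that at the step for $M$,

$$b\text{ fits}\iff b\equiv c_M \pmod H. \tag{1}$$

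Put $h=b-c_M$ and let $W\subseteq U$. Consider a subset of $M\cup W$ of size at most $d$, other than $M$. If it meets $U$, its coefficients in $Q$ and $P$ are equal. Otherwise it is a proper subset of $M$, so it was treated earlier and its two coefficients are congruent by induction. Therefore

$$(Q+bx_M)(M\cup W)\equiv P(M\cup W)+h\pmod H .$$

By Corollary 4, it follows that $b$ fits if and only if

$$v\in A\iff v+h\in A\qquad\text{for all }v\in\operatorname{range}(P).$$

This condition holds if $h\in H$. Conversely, it implies $A+h\subseteq A$, because $A\subseteq\operatorname{range}(P)$. As $A$ is finite, $A+h=A$, so $h\in H$. This proves (1).

By (1), $c_M$ always fits, so the procedure never aborts. At the end, every coefficient of $Q$ is congruent to that of $P$. Thus $Q(X)\equiv P(X)\pmod H$ for all $X$, and $(Q,A)$ computes $f$. Finally, whenever $c_M=0$, the value $0$ fits and is chosen. ∎

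### 3.2 The learning algorithm

> **Learn.** For every $U\subseteq[n]$ with $|U|\le s$, every polynomial $Q_0$ of degree at most $d$ with at most $ks$ monomials, and every $B\subseteq\mathscr R$:
>
> 1. Run Extend$(U,Q_0,B)$.
> 2. If it returns a read-$k$ polynomial $Q$, and $(Q,B)$ agrees with $f$ on all inputs of size less than $2kdq^2$, then output $(Q,B)$ and stop.

*Proof of Theorem 1.* Any output is correct by Corollary 3.

To see that there is an output, let $(P,A)$ be the target. Replacing $A$ by $A\cap\operatorname{range}(P)$ does not change $f$, so Lemma 5 applies. The polynomial $P_U$ has at most $k|U|\le ks$ monomials. Hence, unless it has already stopped, the algorithm tries $(U,P_U,A)$, and by Lemma 5 this trial succeeds.

There are at most $(n+1)^s\,\bigl(q(n+1)^d\bigr)^{ks}\,2^q$ trials. Each compares a hypothesis with $f$ at most $q2^s(n+1)^d+(n+1)^{2kdq^2}$ times. A comparison takes one membership query and $n^{O(d)}$ time. Since $s=(kdq)^2$, the total time is

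$$n^{O(k^3d^3)}, \tag{2}$$

with an implied constant depending only on $\mathscr R$. ∎

## 4 Extensions

### 4.1 Higher degree

The bound (2) remains valid when $k$ and $d$ are given to the learner and grow with $n$. The time is quasipolynomial when both are polylogarithmic, and it is $2^{o(n)}$ when $kd=o\bigl((n/\log n)^{1/3}\bigr)$.

For comparison, the extension in [4] uses a theorem of Tardos and Barrington [9] to bound the size of a magic set over $\mathbf Z_m^l$ by $\gamma^{d^{r-1}}$, where $\gamma$ depends on $m$ and $l$. That bound is independent of $k$, but at least exponential in $d$ when $m$ has $r\ge2$ distinct prime divisors.

### 4.2 Unrestricted reads

It is asked in [4] whether the read-constant assumption can be dropped. It can, if the hypothesis is allowed to be a circuit. Here, and only here, we use the general theorem of Péladeau and Thérien, in the form stated in [4].

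**Theorem 6 ([8]).** *For every finite commutative ring with unity $\mathscr R$ and every $d$, there is an integer $c(\mathscr R,d)\ge1$ such that every polynomial over $\mathscr R$ of degree at most $d$ attains each value in its range on an input of size at most $c(\mathscr R,d)$.*

We evaluate $f$ by a recursion that shrinks the input by a constant factor at each level. Gopalan, Nisan, Servedio, Talwar and Wigderson [6] use a recursion of this shape, with random subsets and a majority vote, for functions of low sensitivity.

**Theorem 7.** *Fix $\mathscr R$ and $d$. Let $f$ be computed by any polynomial over $\mathscr R$ of degree at most $d$, with any accepting set. Then a Boolean circuit for $f$ can be found from membership queries in deterministic polynomial time.*

*Proof.* Let $t=c(\mathscr R\times\mathscr R,d)+1$, and let $\mathscr C$ be the class of Boolean functions of $t$ variables computed by polynomials over $\mathscr R$ of degree at most $d$. Apply Theorem 6 to pairs of polynomials, as in Corollary 3. It shows that two members of $\mathscr C$ that agree on all proper subsets of $[t]$ are equal. So there is a finite table $\Phi$, depending only on $\mathscr R$ and $d$, with

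$$g([t])=\Phi\bigl((g(T))_{T\subsetneq[t]}\bigr)\qquad\text{for all }g\in\mathscr C .$$

The learner queries $f$ on all inputs of size less than $t$ and stores the answers. To evaluate $f$ on any other input $X$, split $X$ into $t$ blocks $X_1,\dots,X_t$, each of size at least $\lfloor |X|/t\rfloor\ge|X|/(2t)$. Define

$$g(T)=f\Bigl(\bigcup_{j\in T}X_j\Bigr).$$

This function arises from $f$ by identifying the variables within each block and setting all others to $0$. Neither operation raises the degree, so $g\in\mathscr C$. Hence $\Phi$ gives $f(X)=g([t])$ from the values of $f$ on $2^t-1$ inputs, each of size at most $(1-\frac1{2t})|X|$. We compute these values recursively.

The recursion reaches stored answers within $\lceil 2t\ln n\rceil$ levels. It therefore makes $n^{O(t^2)}$ calls and no further queries. The standard simulation of algorithms by circuits turns this evaluator, with the stored answers built in, into a circuit in polynomial time. ∎

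## 5 Conclusion

Once constantly many terms of a read-constant polynomial are known, membership queries reveal every other coefficient up to a period of the accepting set, and this is all a learner needs. Without the read restriction, Theorem 7 still finds a circuit for the target. We have not addressed finding a polynomial in that case, where the terms meeting $U$ can be too numerous to guess.
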